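# State Tracking Without Exact Arithmetic: The Optimal Trade-off Between Memory and Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent studies of quantized recurrent models [13, 14, 16] find that errors in the stored state can add linearly under round-to-nearest, while under stochastic rounding they add in quadrature. These findings concern particular rules. They leave open how many bits the best possible recurrent model needs to follow a state for $T$ steps. We study this question for states driven by a finite alphabet of orthogonal matrices, allowing arbitrary updates, a free clock and free randomness. We prove three results.

1. On a $d$-dimensional state space with no commutative directions, the answer is $d\log_2T$ bits for deterministic models and $\frac d2\log_2T$ bits for randomized ones, up to $O(\log\log T)$.
2. Under a spectral gap, ordinary rounding is optimal to within $O(1)$ bits, even for models that may attend to a window of recent tokens.
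3. On commutative directions, rounding at every step is not optimal. For generic angles we determine the exact coefficient of $\log T$ and give a tracker that attains it.

The lower bounds rest on one principle: every finite-memory model admits a readout whose rounding errors do not cancel.

## 1 Introduction

A recurrent model knows about its past only what it has stored. If the dynamics forget, storage errors fade as well. If the dynamics preserve distance, every error persists. This is the situation in state tracking, where each token applies a permutation, reflection or rotation to a hidden state [12, 15, 17]. There are two familiar ways to hold such a state in finitely many bits.

**The numerical strategy.** Store coordinates and round after each token. Errors of size $\eta$ accumulate to at most $T\eta$, or to about $\sqrt T\eta$ if the rounding is unbiased. One may hope to do better with dither, error feedback or a learned code. Khilar [13] asks which rounding rule a recurrent state should use, and proposes low-discrepancy dither in place of stochastic rounding.

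**The symbolic strategy.** Store an exact description of the product of the tokens. This makes no error, but the number of descriptions generally grows with $T$. It can grow exponentially when the tokens do not commute.

**Why a lower bound is difficult.** Specifying the answer at one time to accuracy $\delta$ takes a number of bits independent of $T$. Distinguishing-suffix arguments give no more, because nearby states stay close under every continuation. Each token also carries only a few bits, so no single step forces the model to round.

**This paper.** We prove lower bounds against all recurrent models and match them with constructions.

1. **The precision needed for noncommutative tracking.** We find the leading constant for every system without commutative directions, with no arithmetic assumption on the matrices (Theorem 1).
2. **Optimality to a constant number of bits.** Under a spectral gap we determine the joint dependence on horizon, accuracy and attention window (Theorem 2).
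3. **A law that includes commuting directions.** A combination of counting and rounding beats both strategies and is optimal (Theorem 3).

Section 2 states the problem and Section 3 describes the tracker. The proofs are in Appendix A.

## 2 The Memory–Horizon Problem and Related Work

**Setup.** A *system* consists of a finite alphabet $\Sigma$, matrices $A_\sigma\in O(n)$ for $\sigma\in\Sigma$, and a unit vector $z_0$. For a word $w=x_1\cdots x_t$, put
$$A_w=A_{x_t}\cdots A_{x_1},\qquad z_t=A_wz_0.$$
This includes unitary transitions. It also includes tracking the whole product $A_w$, by letting the matrices act on matrix space.

A *tracker with $S$ states* starts in a fixed state and computes
$$s_t=F_t(s_{t-1},x_t,\omega)\in\{1,\dots,S\},\qquad \hat z_t=R_t(s_t,\omega)\in\mathbb R^n.$$
The maps $F_t,R_t$ are arbitrary, and $\omega$ is a random seed independent of the input. Any architecture that carries $\log_2S$ bits between steps is a tracker.

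**Three regimes.** We impose one of the following requirements at every $t\le T$. The constants $u,v$ let us state the results uniformly.

| Regime | Requirement | $(u,v)$ |
|---|---|---|
| Deterministic | no seed, and $\lvert\hat z_t-z_t\rvert\le\delta$ on every input | $(1,1)$ |
| Randomized | $\mathbb E\lvert\hat z_t-z_t\rvert^2\le\delta^2$ on every input | $(1,2)$ |
| Average | $\mathbb E\lvert\hat z_t-z_t\rvert^2\le\delta^2$ for independent uniform tokens | $(2,2)$ |

In each regime, $B(T,\delta)$ is the least possible value of $\log_2S$.

**The known bounds.** Upper bounds of order $\log T$ follow from classical rounding analysis [6, 9]. The closest lower bounds that we know concern commutative tasks. Galvão and Hardy [11] show that accumulating a continuously driven rotation takes unbounded classical memory. Braverman, Garg and Woodruff [5] prove an $\Omega(\log T)$ bound for the majority of random bits. Wang [21] proves tight bounds for deterministic approximate counting. We know of no earlier result that identifies the coefficient of $\log T$ for products of rotations.

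## 3 The Lazy Rounding Tracker

Let $G\subseteq O(n)$ be the closure of the group generated by the $A_\sigma$, and let $G^0$ be its identity component. The commutator subgroup $K=[G^0,G^0]$ is connected, semisimple and normal in $G$.

**Definition 1 (Dimensions).** The state space is the compact manifold $M=Gz_0$. Its dimension is $d$. Its *noncommutative dimension* is $b=\dim Kz_0$, and its *commutative dimension* is $a=d-b$.

**Definition 2 (Phase Map).** A *phase map* is a continuous surjective homomorphism $\chi:G\to\mathbb T^a=\mathbb R^a/\mathbb Z^a$ that is trivial on the stabilizer $H$ of $z_0$. It defines $\theta:M\to\mathbb T^a$ by $\theta(gz_0)=\chi(g)$.

A phase map exists trivially if $a=0$. If $G$ is connected, take $G\to G/KH$. If $G$ is abelian, project $G/H$ onto its torus factor. The fibers of $\theta$ are mutually congruent compact manifolds of dimension $b$.

Fix a token $\sigma_0$ and put $\theta_*=\chi(A_{\sigma_0})$. After multiplying $\chi$ by a positive integer, the differences $\chi(A_\sigma)-\theta_*$ generate a torsion-free group. Call its rank $k$. Then
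$$\chi(A_\sigma)=\theta_*+\alpha e_\sigma,$$
where $\alpha:\mathbb Z^k\to\mathbb T^a$ is an injective homomorphism, the vectors $e_\sigma$ generate $\mathbb Z^k$, and $e_{\sigma_0}=0$. Writing $e(w)=\sum_te_{x_t}$, we have
$$\theta(A_wz)=\theta(z)+|w|\theta_*+\alpha e(w).\tag{1}$$

The phase map is *Diophantine* if $k=0$, or if for every $\varepsilon>0$ there is $c_\varepsilon>0$ with
$$\|\alpha\nu\|\ge c_\varepsilon|\nu|^{-k/a-\varepsilon}\qquad(0\ne\nu\in\mathbb Z^k).\tag{2}$$
Here $\|\cdot\|$ is the distance to zero in the torus. Almost every $\alpha$ satisfies (2), by the Borel–Cantelli lemma.

**Definition 3 (Lazy Rounding).** Fix a radius $\ell$ and a mesh $\eta$, and let $\bar e$ be the average of the $e_\sigma$. At time $t$ the tracker stores a counter $\nu\in\mathbb Z^k$ with $|\nu-t\bar e|\le2\ell$. It also stores a point of an $\eta$-grid in the fiber over $t\theta_*+\alpha\nu$, and outputs that point. It starts from $\nu=0$ and $z_0$. On reading $x_t$ it does the following.

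1. Apply $A_{x_t}$ to the point and add $e_{x_t}$ to the counter.
2. If $|\nu-t\bar e|>2\ell$, *reset*. Replace $\nu$ by a counter $\nu'$ with $|\nu'-t\bar e|\le\ell$ and $\alpha\nu'$ close to $\alpha\nu$, and move the point to the new fiber.
3. Round the point to the grid in its fiber.

The phase incurs error only at resets. The appendix specifies the grids and the choice of $\nu'$.

## 4 Main Results

Throughout, $0<\delta\le\delta_0$, where $\delta_0\le1/2$ depends only on the system. Each theorem holds in all three regimes.

**Theorem 1 (Noncommutative Tracking).** For every system and fixed $\delta$,
$$\frac bv\log_2T-O(\log\log T)\ \le\ B(T,\delta)\ \le\ \frac dv\log_2T+O(1).$$
In particular, if $a=0$ then $B(T,\delta)=\frac dv\log_2T+O(\log\log T)$.

The next theorem removes the second-order term and allows attention. A tracker has a *free window* $W\ge0$ if it retains the last $W$ tokens at no charge, for use in its readout and its next update. Let $B_W$ be the corresponding memory.

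Give $M$ its invariant probability measure, and define $Pf(z)=|\Sigma|^{-1}\sum_\sigma f(A_\sigma z)$. The system has a *spectral gap* if some power of $P$ has norm less than one on the mean-zero functions in $L^2(M)$.

**Theorem 2 (Rounding Is Optimal to Within a Constant Number of Bits).** Suppose $d\ge1$ and the system has a spectral gap. For all $W\ge0$ and $T\ge C(W+1)\log(1/\delta)$,
$$B_W(T,\delta)=\frac dv\log_2\frac{T}{W+1}+d\log_2\frac1\delta+O(1).$$
Both $C$ and the $O(1)$ term depend only on the system.

The hypothesis holds whenever the matrices have algebraic entries and $G$ is $SU(m)$ with $m\ge2$, or $SO(n)$ with $n=3$ or $n\ge5$ [3, 4].

**Theorem 3 (The Memory–Horizon Law).** Suppose the system has a Diophantine phase map. For fixed $\delta$,
$$\lim_{T\to\infty}\frac{B(T,\delta)}{\log_2T}=\frac bv+\frac{ak}{ua+vk},$$
where the last term is zero if $k=0$. Lazy rounding attains this limit.

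### 4.1 From Arbitrary Memory to Rounding Error

The states of a tracker need not have any geometric meaning, and the step-by-step errors of its own readout may cancel. The following lemma supplies a different readout, whose errors must all be paid for out of the final accuracy.

> **Lemma 1 (Canonical Readout).** Let $w_1,\dots,w_N$ be independent random words of fixed lengths. Let $s_0$ be constant, and let each $s_i$ be a function of $(s_{i-1},w_i)$ taking at most $S$ values. Suppose a function of $s_N$ estimates $A_{w_1\cdots w_N}z_0$ with error at most $\delta$, either almost surely ($v=1$) or in root mean square ($v=2$).
>
> Then there are points $p_i\in M$, each a function of $s_i$, with $p_0=z_0$, an event $\mathcal E$ of probability at least $0.9$, and numbers $\beta_i\ge0$ such that
> $$\sum_i\beta_i\le C\delta^v,\qquad \mathbb E\Big[\mathbf 1_{\mathcal E}\,\big|p_{i'}-A_{w_{i+1}\cdots w_{i'}}p_i\big|^v\Big]\le\sum_{i<l\le i'}\beta_l\quad(i<i').$$
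> The constant $C$ depends only on $n$.

For $v=2$ the readout comes from the conditional mean. For $v=1$ it comes from the Steiner point of the set of true states consistent with the memory. In both cases an accurate tracker yields codebooks of size $S$ that the dynamics nearly map into one another. The lower bounds show that such codebooks must be large.

## 5 The Three Kinds of Transition

### 5.1 Finite Groups

If $G$ is finite then $d=0$, and constant memory suffices forever. Permutation benchmarks therefore do not test how precision must grow with the horizon.

### 5.2 Commuting Rotations

Consider diagonal unitary transitions on $\mathbb C^a$, with $k+1$ tokens and no zero coordinate in $z_0$. For almost all angles, Theorem 3 applies with $b=0$. A tracker with $S$ states then has optimal horizon
$$T=S^{\,v/a+u/k+o(1)}.$$
The factor $S^{v/a}$ is the number of roundings that the tolerance permits. The factor $S^{u/k}$ is the time between them.

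### 5.3 Noncommuting Rotations

If the tokens generate a dense subgroup of $SO(n)$ with $n\ge3$, then $a=0$ and $d=n-1$. Two tokens suffice. Postponing the rounding no longer improves the exponent, and past the horizon every model does little better than predicting zero.

**Corollary 4 (Collapse Beyond the Horizon).** Suppose $K$ is transitive on the unit sphere. On uniform tokens, every tracker with $S\ge3$ states satisfies
$$\mathbb E|\hat z_T-z_T|^2\ge1-2\exp\!\Big(-\frac{T}{C\,S^{2/d}\log^CS}\Big),$$
where $C$ depends only on the system.

## 6 The Formal Comparison

The table gives the coefficient of $\log_2T$. Angles are generic, and every row after the first is optimal.

| System | Deterministic | Randomized | Average |
|---|---|---|---|
| One phase, standard rounding bound | $1$ | $1/2$ | $1/2$ |
| One phase, two tokens | $1/2$ | $1/3$ | $1/4$ |
| $a$ phases, $k+1$ tokens | $\frac{ak}{a+k}$ | $\frac{ak}{a+2k}$ | $\frac{ak}{2a+2k}$ |
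| Unit vector, $G=SO(n)$, $n\ge3$ | $n-1$ | $\frac{n-1}2$ | $\frac{n-1}2$ |
| Whole product, two generic tokens in $U(2)$ | $7/2$ | $11/6$ | $7/4$ |

For a concrete case, take two rotations of $\mathbb R^3$ through $\arccos(3/5)$ about different coordinate axes. Theorem 2 gives $2\log_2(T/\delta)+O(1)$ bits deterministically and $\log_2(T/\delta^2)+O(1)$ bits with randomness. At equal total memory, no dither, error buffer or learned code extends the horizon of stochastic rounding by more than a constant factor. A free window multiplies the horizon by $\Theta(W+1)$.

## 7 Related Work

**State tracking.** Merrill, Petty and Sabharwal [15] use group word problems to study the limits of state-space models. Grazzi et al. [12] and Siems et al. [17] obtain state tracking from reflections and their products. Unitary recurrences appear in [2]. Our lower bounds concern the task, so they apply to all such architectures.

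**Rounding.** Square-root error growth goes back to Brouwer [6], and [9] gives a modern analysis of stochastic rounding. For recurrent models, Nazari et al. [16] compare how errors interact under different rules. Liou et al. [14] cache inputs and write the state less often, which is the idea behind the upper bound in Theorem 2.

**Compact groups.** Turing [18] showed that a connected Lie group approximable by finite groups is compact and abelian. Our results measure a related distinction for arbitrary finite-state machines. We use the mixing theorem of Varjú [19] and, for examples, the spectral gap theorems [3, 4].

**Proof techniques.** Bounding the movement of a Steiner point by mean width comes from nested convex body chasing [7]. The path count in Theorem 2 follows the expander-walk argument of Ajtai, Komlós and Szemerédi [1]. Vigolo [20] relates spectral gaps of actions to expansion of their discretizations. Lemma 5 below is a classical transference argument [8].

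## 8 Limitations

**Theorem 3 does not cover every system.** Without a Diophantine phase map we prove only the two bounds of Theorem 1, which differ when $a>0$. Some arithmetic hypothesis is necessary. If the tokens are the identity and a rotation by $2\pi\alpha$, and $|\alpha-p/q|\le q^{-m}$, then $q$ states suffice for order $\delta q^m$ steps. The formula therefore fails for Liouville numbers.

**The dynamics preserve norm.** We make no optimality claim for recurrences with decay or additive input, such as those studied in [13, 14, 16].

**The constants depend on the system.** The bounds are not uniform in the dimension or the spectral gap.

**Only memory is charged.** This strengthens the lower bounds. The upper bounds use a clock and exact arithmetic within each step.

## 9 Conclusion

Every accurate recurrent tracker can be read as a rounding scheme whose errors add, in absolute value for deterministic guarantees and in square for mean-square guarantees. Each noncommutative dimension therefore costs $\log_2T$ or $\frac12\log_2T$ bits, which ordinary rounding achieves. Generic commutative dimensions cost strictly less, and the optimum is reached by counting exactly between rare roundings.

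## Appendix A. Full Proofs

Constants $C,c>0$ depend only on the system, and on $\varepsilon$ where it appears. They may change from line to line. In a lower bound with $v=2$, we first choose the input distribution. We then fix a seed for which the mean squared error at the end of that input is at most $\delta^2$. Thus Lemma 1 applies in all three regimes.

### Proof of Lemma 1 (Canonical Readout)

Write $z_{(i)}=A_{w_1\cdots w_i}z_0$. We construct points $c_i\in\mathbb R^n$ and then project them to $M$.

*Case $v=1$.* For a finite set $U$, let $h_U(\xi)=\max_{z\in U}\langle\xi,z\rangle$. With $\xi$ uniform on the unit sphere, define
$$\operatorname{wid}(U)=\mathbb E_\xi\, h_U(\xi),\qquad \operatorname{st}(U)=n\,\mathbb E_\xi[h_U(\xi)\xi].$$
The first is invariant under $O(n)$ and the second is equivariant. For a singleton $\{z\}$ they equal $0$ and $z$. If $U\subseteq U'$, then $h_{U'}-h_U\ge0$, so
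$$|\operatorname{st}(U')-\operatorname{st}(U)|\le n\big(\operatorname{wid}(U')-\operatorname{wid}(U)\big).$$

Let $U_i$ be the support of the conditional law of $z_{(i)}$ given $s_i$, and put $c_i=\operatorname{st}(U_i)$. Independence of the words gives $A_{w_i}U_{i-1}\subseteq U_i$. The set $U_N$ lies in a ball of radius $\delta$, so $\operatorname{wid}(U_N)\le\delta$. Telescoping gives, almost surely,
$$\sum_i|c_i-A_{w_i}c_{i-1}|\le n\delta.$$
By the triangle inequality, $|c_{i'}-A_{w_{i+1}\cdots w_{i'}}c_i|$ is at most the corresponding partial sum. In particular $|c_i-z_{(i)}|\le n\delta$.

*Case $v=2$.* Put $c_i=\mathbb E[z_{(i)}\mid s_i]$. The $\sigma$-fields $\mathcal G_i=\sigma(s_i,w_{i+1},\dots,w_N)$ decrease with $i$. Hence
$$Y_i=\mathbb E[z_{(N)}\mid\mathcal G_i]=A_{w_{i+1}\cdots w_N}c_i$$
is a reverse martingale, with $Y_0=z_{(N)}$. Its increments are orthogonal, so
$$\mathbb E|c_{i'}-A_{w_{i+1}\cdots w_{i'}}c_i|^2=\sum_{i<l\le i'}\mathbb E|c_l-A_{w_l}c_{l-1}|^2=\mathbb E|c_i|^2-\mathbb E|c_{i'}|^2.\tag{3}$$
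The full sum is $\mathbb E|c_N-z_{(N)}|^2\le\delta^2$, since the conditional mean is the best estimate. Doob's inequality gives
$$\mathbb E\max_i|c_i-z_{(i)}|^2=\mathbb E\max_i|Y_i-Y_0|^2\le16\delta^2.$$

*Projection.* For some $r_0>0$, the nearest-point projection $\pi$ onto $M$ is well defined and $2$-Lipschitz on the $r_0$-neighborhood of $M$ [10, Theorem 4.8]. It commutes with $G$. Let $\mathcal E$ be the event that every $c_i$ lies in this neighborhood. For small $\delta_0$ it has probability at least $0.9$.

Set $p_i=\pi(c_i)$ when $c_i$ is in the neighborhood, and $p_i=z_0$ otherwise. The lemma holds with $\beta_i=2^v\,\mathbb E|c_i-A_{w_i}c_{i-1}|^v$. ∎

### Rounding Lemmas

**Lemma 2 (Grids).** Let $M'\subset\mathbb R^n$ be a compact smooth manifold of dimension $m$, and let $0<\eta\le1$. There are a subset of at most $C\eta^{-m}$ points of $M'$ and a random map $Q$ from $M'$ into that subset such that
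$$|Q(y)-y|\le C\eta,\qquad|\mathbb EQ(y)-y|\le C\eta^2.$$

*Proof.* Cover $M'$ by finitely many smooth images of $[0,1]^m$. Choose a preimage of $y$, and round each of its coordinates without bias to an adjacent multiple of $1/\lceil1/\eta\rceil$. Taylor's theorem gives both bounds. ∎

**Lemma 3 (Accumulation).** Let $\hat z_t\in M$, $\hat z_0=z_0$ and $\Delta_t=\hat z_t-A_{x_t}\hat z_{t-1}$. Let $\mathcal F_t$ be generated by the whole input and the coins used through time $t$. Suppose $r_t$ is $\mathcal F_{t-1}$-measurable and $|\Delta_t|\le Cr_t$. Then
$$|\hat z_t-z_t|\le C\sum_{i\le t}r_i.$$
If also $|\mathbb E[\Delta_t\mid\mathcal F_{t-1}]|\le Cr_t^2$, then
$$\mathbb E|\hat z_t-z_t|^2\le C\,\mathbb E\sum_{i\le t}r_i^2.$$

*Proof.* We have $\hat z_t-z_t=\sum_{i\le t}A_{x_{i+1}\cdots x_t}\Delta_i$, which gives the first bound. Split this sum as $X+X'$, where $X'$ is the sum of the conditional means. Then $\mathbb E|X|^2\le C\,\mathbb E\sum r_i^2$ and $|X'|\le C\sum r_i^2$. The error is at most $2$, so it is at most $|X|+\min(2,|X'|)$. Its square is therefore at most $2|X|^2+4|X'|$. ∎

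In the deterministic regime we fix the coins in any manner and use the first bound.

### Spreading

We use the following theorem.

**Varjú's theorem** [19, Corollary 7]. Let $\Gamma$ be a compact Lie group with semisimple identity component. Let $\mu$ be a probability measure on $\Gamma$ such that the elements $g^{-1}g'$, for $g,g'\in\operatorname{supp}\mu$, generate a dense subgroup. There are $c,\kappa_0>0$ such that every mean-zero Lipschitz function $\varphi$ with $\|\varphi\|_2=1$ satisfies
$$\|\mu*\varphi\|_2\le1-c\log^{-\kappa_0}(2+\|\varphi\|_{\rm Lip}).$$

**Lemma 4 (Spreading).** For every system there are $C_0,\kappa\ge1$ with the following property. If $0<\eta\le1/2$ and $w$ is a uniform word of length $j\ge C_0\log^\kappa(1/\eta)$, then
$$\Pr[\,|A_wz-p|\le\eta\,]\le C_0\,j^{C_0}\eta^b\qquad(z,p\in M).$$

*Proof.* We may assume that $b>0$ and that $\eta$ is small. Let $Z$ be the identity component of the center of $G^0$, and put $\bar G=G/Z$. Its identity component $\bar G^0$ is semisimple of dimension $D=\dim K$. Give $\bar G$ the bi-invariant metric induced by a faithful orthogonal representation.

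*Step 1: removing periodicity.* Let $\Gamma_q\subseteq\bar G$ be the closed subgroup generated by the images of $A_w^{-1}A_{w'}$ with $|w|=|w'|=q$. These groups increase with $q$. Let $\Gamma$ be the closure of their union.

Since $A_\sigma^{-1}\Gamma_qA_\sigma\subseteq\Gamma_{q+1}$, the compact group $\Gamma$ is normal. All tokens coincide in $\bar G/\Gamma$, so this quotient is abelian. Hence $\Gamma\supseteq\bar G^0$.

The identity components of the $\Gamma_q$ eventually equal a fixed group $L$, which is then normal in $\Gamma$. In $\Gamma/L$, an increasing union of finite subgroups is dense. By Jordan's theorem on finite linear groups, there is an $m$ such that $m$-th powers commute in all these subgroups. By density they commute in $\Gamma/L$. Thus $\bar G^0/L$ is both abelian and semisimple, and so is trivial.

It follows that $\Gamma_q=\Gamma$ for large $q$. Fix such a $q$ divisible by $|\bar G/\Gamma|$. The law $\mu$ of the image of a uniform word of length $q$ is supported on $\Gamma$ and satisfies Varjú's hypothesis.

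*Step 2: balls in $\bar G$.* Let $\psi:\Gamma\to[0,1]$ be $\eta^{-1}$-Lipschitz, equal to one within $2\eta$ of the identity, and zero beyond $3\eta$. Put $\varphi_i=\mu^{*i}*\psi-\int\psi$. Convolution does not increase the Lipschitz constant. As long as $\|\varphi_i\|_2\ge\eta^{2D}$, each step therefore shrinks this norm by a factor $1-c\log^{-\kappa_0}(1/\eta)$. So $\|\varphi_i\|_2\le\eta^{2D}$ for some $i\le C\log^{\kappa_0+1}(1/\eta)$.

On any ball $\mathcal B$ of radius $\eta$ we have $\mu^{*i}*\psi\ge\mu^{*i}(\mathcal B)$. Hence
$$\mu^{*i}(\mathcal B)\le\int\psi+\frac{\|\varphi_i\|_2}{\operatorname{vol}(\mathcal B)^{1/2}}\le C\eta^D.$$
Multiplying by further independent tokens preserves this bound on all balls.

*Step 3: returning to $M$.* The group $G/K$ has an abelian subgroup of finite index. Its finitely generated subgroups have polynomial growth, so words of length $j$ meet at most $Cj^C$ cosets of $K$.

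All $K$-orbits in $M$ are congruent and have dimension $b$. In each coset, the set $\{g:|gz-p|\le2\eta\}$ thus has normalized Haar measure at most $C\eta^b$. A packing argument covers $\{g:|gz-p|\le\eta\}$ in that coset by $C\eta^{b-D}$ balls of radius $\eta$. Each ball projects into a ball of radius $C\eta$ in $\bar G$, which has probability at most $C\eta^D$ by Step 2. Sum over balls and cosets. ∎

### Proof of Theorem 1 (Noncommutative Tracking)

*Upper bound.* After every token, round on $M$ by Lemma 2 with $\eta=c\delta T^{-1/v}$. This uses $C\eta^{-d}$ states, and Lemma 3 bounds the error.

*Lower bound.* Put $j=\lceil C_0\log^\kappa T\rceil$ and apply Lemma 1 to $\lfloor T/j\rfloor$ uniform words of length $j$. Some index has $\beta_i\le Cj/T$. By Markov's inequality, with probability at least $0.8$,
$$|p_i-A_{w_i}p_{i-1}|\le\eta:=(Cj/T)^{1/v}.$$
For large $T$ we have $1/T\le\eta\le1/2$. The point $p_{i-1}$ is independent of $w_i$, and $p_i$ takes at most $S$ values. Lemma 4 and a union bound give $0.8\le SC_0j^{C_0}\eta^b$. Take logarithms. ∎

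### Proof of Theorem 2 (Rounding Is Optimal to Within a Constant Number of Bits)

*Upper bound.* Update and round the stored point once every $W+1$ tokens. At other times, the readout applies the pending tokens from the window exactly. By Lemmas 2 and 3, the mesh $\eta=c\delta\,(T/(W+1))^{-1/v}$ suffices.

*Lower bound.* Let $\lambda>0$ be a constant chosen below. By the gap, there is a fixed $j$ such that $P^j$ has norm at most $\lambda$ on mean-zero functions.

Take $N=\lfloor T/(j+W)\rfloor$ uniform blocks $w_i=w_i'w_i''$, with $|w_i'|=j$ and $|w_i''|=W$. By averaging, fix all the suffixes $w_i''$ so that the final error guarantee is retained. The window is now constant at each block boundary, so Lemma 1 applies.

Hölder's and Markov's inequalities show that, with probability at least $0.8$,
$$\sum_i|p_i-A_{w_i}p_{i-1}|\le Nr,\qquad r=C\delta N^{-1/v}.\tag{4}$$
We take $\delta_0$ small enough that $r\le1$.

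Let $\mathcal C_i$ be a maximal $r$-separated subset of the range of $p_i$. Then $|\mathcal C_i|\le S$ and $\mathcal C_0=\{z_0\}$. Under (4) there are points $y_i\in\mathcal C_i$ and positive integers $m_i$ with
$$|y_i-A_{w_i}y_{i-1}|\le m_ir,\qquad\sum_im_i\le4N.\tag{5}$$
There are at most $16^N$ such sequences $(m_i)$, and each has $\prod m_i\le4^N$.

Fix one sequence, and define matrices indexed by $\mathcal C_{i-1}\times\mathcal C_i$:
$$H_i(y,y')=\Pr[\,|y'-A_{w_i}y|\le m_ir\,].$$
The blocks are independent. The expected number of paths satisfying (5) is therefore $H_1\cdots H_N\mathbf 1$, which is at most $\sqrt S\prod_i\|H_i\|_{2\to2}$.

We now bound these norms. Replacing $\mathcal C_i$ by its isometric image under $A_{w_i''}^{-1}$ lets us ignore the suffix when estimating $H_i$. Let $V(r)$ be the measure of an open Euclidean ball of radius $r$ in $M$. It does not depend on the center. For nonnegative vectors $f,f'$, put
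$$\varphi=\sum_{y\in\mathcal C_{i-1}}f(y)\mathbf 1_{\operatorname{Ball}(y,r/2)},\qquad\psi=\sum_{y'\in\mathcal C_i}f'(y')\mathbf 1_{\operatorname{Ball}(y',(m_i+1)r)}.$$
If $|y'-A_{w_i'}y|\le m_ir$, the ball around $y$ is mapped into the ball around $y'$. Also, $\varphi$ is supported on a set of measure at most $SV(r/2)$. Consequently
$$V(r/2)\,f^\top H_if'\le\langle\varphi,P^j\psi\rangle\le\big(\sqrt{SV(r/2)}+\lambda\big)\|\varphi\|_2\|\psi\|_2.$$

The balls in $\varphi$ are disjoint, so $\|\varphi\|_2^2=V(r/2)|f|^2$. The balls in $\psi$ overlap at most
$$\tau=\frac{V((m_i+2)r)}{V(r/2)}\le C_1m_i^d$$
times, where $C_1$ depends only on $M$. Thus $\|\psi\|_2^2\le\tau^2V(r/2)|f'|^2$, and
$$\|H_i\|_{2\to2}\le C_1m_i^d\big(\sqrt{SV(r/2)}+\lambda\big).$$

Summing over the sequences gives
$$0.8\le\sqrt S\,\Big[16\cdot4^dC_1\big(\sqrt{SV(r/2)}+\lambda\big)\Big]^N.$$
Choose $\lambda=(64\cdot4^dC_1)^{-1}$. If $SV(r/2)\ge\lambda^2$, then $S\ge cr^{-d}$. Otherwise the bracket is at most $1/2$, so $S\ge0.64\cdot4^N$. The assumption on $T$ ensures $N\ge d\log_2(1/\delta)$, and again $S\ge cr^{-d}$. Since $N\ge cT/(W+1)$, the theorem follows. ∎

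*The algebraic examples.* For the groups listed after Theorem 2, the results of [3, 4] state the following. A finitely supported symmetric probability measure whose support has algebraic entries and generates a dense subgroup has norm less than one on mean-zero $L^2(G)$. Apply this to the law of $A_w^{-1}A_{w'}$, for independent uniform words of the length $q$ found in Step 1 of Lemma 4. This bounds the squared norm of the $q$-step averaging operator. The bound passes to $L^2(M)\subseteq L^2(G)$.

### Proof of Theorem 3 (The Memory–Horizon Law)

If $k=0$, the clock determines the phase. Rounding within fibers gives the upper bound, and Theorem 1 gives the lower bound. Assume from now on that $a,k\ge1$.

**Lemma 5 (Density of Short Counters).** Under (2), the set $\{\alpha\nu:|\nu-y|\le\ell\}$ is $\rho$-dense in $\mathbb T^a$, uniformly in $y\in\mathbb R^k$, for some $\rho=\ell^{-k/a+o(1)}$.

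*Proof.* Lift $\alpha$ to a real matrix. For $L\ge1$ consider the unimodular lattice
$$\big\{\big(\nu/L,\ L^{k/a}(\alpha\nu-m)\big):\nu\in\mathbb Z^k,\ m\in\mathbb Z^a\big\}.$$
By (2), its nonzero vectors have length at least $cL^{-\varepsilon}$. Minkowski's second theorem bounds its last successive minimum, and hence its covering radius, by $CL^{(k+a)\varepsilon}$. Every torus point is therefore within $CL^{-k/a+(k+a)\varepsilon}$ of some $\alpha\nu$ with $|\nu|\le CL^{1+(k+a)\varepsilon}$. Choose $L$ to make the last quantity $\ell/2$, and translate by an integer vector nearest to $y$. Since $\varepsilon$ is arbitrary, the claim follows. ∎

**Upper bound.** Use Definition 3 with the grids of Lemma 2, taking congruent grids in different fibers. At each time there are at most $C\ell^k\eta^{-b}$ states.

At a reset, Lemma 5 supplies a vector $\xi$ in each open orthant of $\mathbb R^a$ such that $|\xi|\le C\rho$ and $\alpha\nu+\xi=\alpha\nu'$ for an admissible $\nu'$. The convex hull of these vectors contains zero, since no linear functional is positive on all of them. We can therefore choose $(\xi,\nu')$ at random with $\mathbb E\xi=0$.

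Let $J$ be a linear right inverse of the differential of $\chi$. Multiplication by $\exp(J\xi)$ moves the point to the new fiber. This displacement has size $O(\rho)$ and mean $O(\rho^2)$. So Lemma 3 applies with $r_t=\eta+\rho\,\mathbf 1_{\{\text{reset at }t\}}$.

Each token moves $\nu-t\bar e$ by at most a constant, so every input causes at most $CT/\ell$ resets. On uniform input, each token increases the expectation of $|\nu-t\bar e|^2$ by at most a constant, while each reset decreases that square by at least $3\ell^2$. The expected number of resets is then at most $CT/\ell^2$.

In each regime, the error ($v=1$) or mean squared error ($v=2$) is thus at most
$$C\big(T\eta^v+T\ell^{-u}\rho^v\big).$$
Take $\eta=c\delta T^{-1/v}$ and $\ell=T^{1/(u+vk/a)+\varepsilon}$. The second term tends to zero, and the number of states is $O\big(T^{\,b/v+ak/(ua+vk)+k\varepsilon}\big)$. Let $\varepsilon\to0$.

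**Lower bound.** We test the phase over a long interval and the fiber over a short one, with both intervals ending at the same time. Fix $\varepsilon>0$ and put
$$\ell=\big\lfloor T^{1/(u+vk/a+2v\varepsilon)}\big\rfloor,\qquad j=\lceil C_0\log^\kappa T\rceil.$$

Define a random *long word* $w$ as follows.

- If $u=2$, it is uniform of length $\ell^2$.
- If $u=1$, choose tokens $\sigma_1,\dots,\sigma_k$ with linearly independent $e_{\sigma_i}$. Concatenate the words $\sigma_i^{m_i}\sigma_0^{\ell-m_i}$, where the $m_i$ are independent and uniform on $\{1,\dots,\ell\}$.

In both cases $|w|\le C\ell^u$, and
$$\max_\nu\Pr[e(w)=\nu]\le C\ell^{-k},\qquad\Pr[\,|e(w)-\mathbb Ee(w)|\le C\ell\,]\ge0.9.\tag{6}$$
For $u=1$ this is immediate. For $u=2$ it follows from the local limit bound for a $k$-dimensional lattice walk and from Chebyshev's inequality.

A *round* is one long word followed by $\lfloor\ell^u/j\rfloor$ uniform *short words* of length $j$. Apply Lemma 1 to the words of as many independent rounds as fit in $T$ steps. In the average regime this input is uniform, as required.

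There are at least $cT/\ell^u$ rounds. In one of them the $\beta$'s sum to at most $C\ell^u/T$, and some short word $w_i$ in that round has $\beta_i\le Cj/T$. Let $w_{h+1}$ be the long word of that round. Note that $(\ell^u/T)^{1/v}\le\ell^{-k/a-2\varepsilon}$. By Markov's inequality and (6), the following hold together with probability at least $0.6$:
$$|p_i-A_{w_{h+1}\cdots w_i}p_h|\le C\ell^{-k/a-2\varepsilon},\tag{7}$$
$$|p_i-A_{w_i}p_{i-1}|\le\eta:=(Cj/T)^{1/v},\tag{8}$$
$$|e(w_{h+1})-\mathbb Ee(w_{h+1})|\le C\ell.\tag{9}$$

Fix a possible value $p$ of $p_i$. The map $\theta$ is Lipschitz. By (1), if $p_i=p$ and (7) holds, then
$$\Big\|\theta(p)-\theta(p_h)-|w_{h+1}\cdots w_i|\,\theta_*-\alpha\sum_{l=h+1}^ie(w_l)\Big\|\le C\ell^{-k/a-2\varepsilon}.\tag{10}$$
Let $\mathcal H_p$ be the event that (9) holds and that (10) holds with $e(w_i)$ replaced by at least one of its possible values. There are at most $Cj^k$ such values. The event $\mathcal H_p$ depends only on $w_1,\dots,w_{i-1}$.

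Condition on all of these words except $w_{h+1}$. This fixes $p_h$. For each substituted value of $e(w_i)$, at most one value of $e(w_{h+1})$ satisfies (9) and (10) when $T$ is large. Indeed, two such values would differ by a nonzero $\nu$ with $|\nu|\le C\ell$ and $\|\alpha\nu\|\le C\ell^{-k/a-2\varepsilon}$, contrary to (2). By (6),
$$\Pr[\mathcal H_p]\le Cj^k\ell^{-k}.$$

The word $w_i$ is independent of the pair $(\mathcal H_p,p_{i-1})$. Lemma 4 therefore gives
$$\Pr[p_i=p\text{ and (7)–(9) hold}]\le\Pr[\mathcal H_p]\cdot C_0j^{C_0}\eta^b\le Cj^C\ell^{-k}\eta^b.$$
Summing over the at most $S$ values of $p$ yields $S\ge c\,j^{-C}\ell^k\eta^{-b}$. Hence
$$\liminf_{T\to\infty}\frac{B(T,\delta)}{\log_2T}\ge\frac bv+\frac{k}{u+vk/a+2v\varepsilon}.$$
Let $\varepsilon\to0$. ∎

### Proof of Corollary 4 (Collapse Beyond the Horizon)

Fix the seed. Take $j=\lceil C\log^\kappa S\rceil$ and define $\eta$ by $SC_0j^{C_0}\eta^d=1/2$. For large $C$, the hypotheses of Lemma 4 hold.

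Split the input into blocks of length $j$, followed by a remainder, and let $c_i=\mathbb E[z_{(i)}\mid s_i]$. Identity (3) does not require any bound on the error.

Condition on a value $c_{i-1}\ne0$. By Lemma 4, with probability at least $1/2$, the direction of $A_{w_i}c_{i-1}$ is more than $\eta$ away from the direction of every nonzero value of $c_i$. For nonzero $x,y$ we have
$$\Big|\frac x{|x|}-\frac y{|y|}\Big|\le\frac{2|x-y|}{|x|}.$$
On that event, therefore, $|c_i-A_{w_i}c_{i-1}|\ge\eta|c_{i-1}|/2$. This also holds if $c_i=0$. By (3),
$$\mathbb E|c_i|^2\le(1-\eta^2/8)\,\mathbb E|c_{i-1}|^2$$
for each full block, and the remainder cannot increase this quantity. The least possible mean squared error at time $T$ is one minus the second moment of the final conditional mean. It is thus at least
$$1-(1-\eta^2/8)^{\lfloor T/j\rfloor}\ge1-2e^{-T\eta^2/(8j)}.$$
Substitute $j$ and $\eta$, and average over the seed. ∎
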